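\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=2cm,right=2cm,top=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ltwo}{\mathbb{L}^2}

\begin{document}

\title{A Short Proof of the Ergodicity of Imprecise Markov Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ergodic theorem of Caprio and Chen states that the least and greatest elements of a compact imprecise Markov semigroup converge to equilibrium, in $\Ltwo$ and almost everywhere, when they are symmetric diffusions satisfying connectedness, regularity, and curvature assumptions. We give an elementary proof, first on manifolds and then on general state spaces. Both modes of convergence come from one inequality, which is proved by induction and by expanding a square. The limit is then identified by integration by parts. We need no gradient bound or Poincar\'e inequality, and we do not appeal to spectral theory, martingales, or an earlier ergodic or maximal theorem. The curvature and completeness assumptions are never used.
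\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A basic question about a Markov process $(X_t)_{t\ge0}$ is whether it forgets where it started. In terms of its semigroup $P_tf(x)=\mathbb E[f(X_t)\mid X_0=x]$, one asks whether $P_tf$ approaches the mean of $f$ under the invariant measure $\mu$. If the transition probabilities are only partly known, the question has to be answered for many candidate semigroups at once.

\citet{cc} call a family $\mathbf Q$ of such candidates an \emph{imprecise Markov semigroup}. They order its members by their action on a fixed observable, and show that a compact $\mathbf Q$ has a least element $\underline{\mathbf P}$ and a greatest element $\overline{\mathbf P}$. Their main theorem says that, if these two are suitable symmetric diffusions, then each of them satisfies
\begin{equation}\label{goal}
\forall f\in\Ltwo(\mu),\qquad \lim_{t\to\infty}P_tf=\int_E f\dd\mu\quad\text{in }\Ltwo(\mu)\text{ and }\mu\text{-a.e.}
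\end{equation}
It is stated for manifolds (their Theorem 10) and for diffusion Markov triples (their Theorem 12). Our goal is a short proof of both forms.\footnote{Their Section 5 concerns Wasserstein contraction and Nisio semigroups. It rests on different hypotheses and is not treated here.}

Let us describe the existing arguments. The one in \citet{cc} goes from the Bakry-\'Emery condition $CD(\rho,\infty)$ to a gradient bound, a local Poincar\'e inequality, and a global one. It then uses essential self-adjointness and an ergodic theorem from \citet{bgl}. Although the statement allows every $\rho\in\mathbb R$, the step from the local to the global inequality needs $\rho>0$, and it already involves the limit of $P_t$ as $t\to\infty$.

The shortest complete route that we know in the literature avoids curvature. The spectral theorem gives a limit in $\Ltwo(\mu)$, and irreducibility shows that it is constant \citep{fot,bgl}. The difficult part is almost everywhere convergence. On a manifold it can be extracted from parabolic regularity, and in general it is a theorem of \citet{stein61,stein70}. That theorem has two standard proofs. One combines the maximal ergodic theorem with a spectral estimate for a square function. The other, due to \citet{rota}, represents $P_{2t}f$ as a conditional expectation of a reverse martingale on path space and invokes Doob's theorems. See \citet[Section 2.1]{chmnw} for a recent account of the latter.

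We replace the spectral theorem and Stein's theorem by the inequality
\begin{equation}\label{key}
\Bigl\|\max_{0\le k\le m}P_{2t_k}f-f\Bigr\|^2\le\|f\|^2-\|P_{t_m}f\|^2,\qquad 0=t_0<\dots<t_m,
\end{equation}
where the norm is that of $\Ltwo(\mu)$. Its proof is an induction on $m$ that takes a few lines. In words, an orbit can oscillate only by losing norm. Since $\|P_tf\|$ decreases to a limit, the oscillation must die out, and both modes of convergence follow together.

The contribution of this paper is the proof, since convergence without curvature is classical for irreducible symmetric semigroups. Several of the ideas have precedents. Controlling oscillation by loss of norm is the strategy that \citet{as} carry out, by means of dilations, for positive contractions of $\mathbb L^p$. Inequality \eqref{key} is the semigroup counterpart of the martingale inequality $\mathbb E(\max_{k\le m}S_k-S_m)^2\le\mathbb ES_m^2-\mathbb ES_0^2$ \citep[cf.][]{ds,abpst}, and could be deduced from it through Rota's construction. We have not seen the direct induction elsewhere, but its use of positivity is in the spirit of \citet{garsia}. The fact that multiplication by an invariant function commutes with the semigroup is standard \citep{fot,bcr}. Finally, on manifolds we use the first order equation for reversible measures, which goes back to \citet{kolm}. For the link between irreducibility and uniqueness of such measures, see \citet{hy}.

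Section \ref{prelim} fixes the setting. Section \ref{conv} proves \eqref{key} and the existence of the limit. Sections \ref{riemann} and \ref{general} identify the limit on manifolds and on general spaces, respectively, and Section \ref{concl} concludes. \ref{app}, which the proofs do not use, discusses the choice of representatives of $P_tf$.

\section{Imprecise Markov Semigroups}\label{prelim}

This section collects the definitions that we need. Let $(E,\mathcal F)$ be a measurable space, and let $B(E)$ be the space of bounded measurable real functions on it. A Markov semigroup $\mathbf P=(P_t)_{t\ge0}$ is given by probability kernels, $P_tf(x)=\int_Ef(y)\,p_t(x,\mathrm dy)$, and satisfies $P_0=\mathrm{Id}$ and $P_{t+s}=P_tP_s$. As in \citet{cc}, it is assumed to have an invariant \emph{probability} measure $\mu$ and to be strongly continuous on $\Ltwo(\mu)$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\Ltwo(\mu)$, and $\mu(f)=\int_Ef\dd\mu$. Each $P_t$ preserves order and, by Jensen's inequality, is a contraction of $\Ltwo(\mu)$. The generator is $Lf=\lim_{t\downarrow0}(P_tf-f)/t$, and its domain $\mathcal D(L)$ consists of the $f$ for which this limit exists in $\Ltwo(\mu)$. We call $\mathbf P$, or $L$, \emph{symmetric} if $\langle P_tf,g\rangle=\langle f,P_tg\rangle$ for all $f,g\in\Ltwo(\mu)$ and $t\ge0$.

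\begin{definition}[Compact Imprecise Markov Semigroup]\label{imsg}
An \emph{imprecise Markov semigroup} is a nonempty set $\mathbf Q$ of Markov semigroups on $E$. Fix $\tilde f\in B(E)$, write $\mathbf P\preceq\mathbf P'$ if $P_t\tilde f\le P'_t\tilde f$ for all $t\ge0$, and let $\mathbf Q_{\tilde f}$ be the associated quotient poset. We call $\mathbf Q$ \emph{compact} if $\mathbf Q_{\tilde f}$ is up- and down-directed, and carries a compact topology in which all the sets $\{a:a\preceq b\}$ and $\{a:b\preceq a\}$ are closed.
\end{definition}

This covers both cases of \citet[Definition 9]{cc}. A total order is directed, and the sets above are closed in its order topology. In their partially ordered case, directedness is assumed, and the sets above are sections of the closed graph of $\preceq$.

\begin{lemma}[Extremal Elements]\label{extremal}
If $\mathbf Q$ is compact, then $\mathbf Q_{\tilde f}$ has a least and a greatest element.
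\end{lemma}

\begin{proof}
By directedness, the closed sets $\{a:a\preceq b\}$, $b\in\mathbf Q_{\tilde f}$, have the finite intersection property. By compactness they have a common point, which is the least element. Reversing the order gives the greatest one.
\end{proof}

We fix representatives $\underline{\mathbf P},\overline{\mathbf P}\in\mathbf Q$ of these two elements, with invariant measures $\underline\mu,\overline\mu$ and generators $\underline L,\overline L$.

Each $P_tf\in\Ltwo(\mu)$ is defined up to a null set, and there are uncountably many times $t$. We therefore prove \eqref{goal} in a dominated form that does not depend on the choice of representatives.

\begin{definition}[Ergodicity]\label{erg}
We say that $\mathbf P$ is \emph{ergodic} if, for every $f\in\Ltwo(\mu)$, there are $R_0\ge R_1\ge\cdots$ in $\Ltwo(\mu)$, tending to $0$ in $\Ltwo(\mu)$ and $\mu$-a.e., such that
\begin{equation}\label{dom}
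|P_tf-\mu(f)|\le R_n\quad\mu\text{-a.e.},\qquad\text{for all }n\in\mathbb N\text{ and all real }t\ge n.
\end{equation}
\end{definition}

Ergodicity implies \eqref{goal}. Convergence in $\Ltwo(\mu)$ is immediate. So is convergence outside a single null set as the real parameter $t$ tends to infinity, once $P_tf$ is set equal to $\mu(f)$ on the null set where \eqref{dom} fails for $n=\lfloor t\rfloor$. No such modification is needed along a countable set of times, and hence none is needed for representatives that are right-continuous in $t$. In \ref{app} we check that continuous representatives always exist, and that the kernel integrals themselves converge a.e.\ when the process has right-continuous paths.

\section{Convergence of Symmetric Markov Semigroups}\label{conv}

Throughout this section, $\mathbf P$ is any symmetric Markov semigroup. We begin with inequality \eqref{key}.

\begin{lemma}[Oscillation Is Bounded by Loss of Norm]\label{max}
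Let $f\in\Ltwo(\mu)$, let $0=t_0<\dots<t_m$, and put $M=\max_{0\le k\le m}P_{2t_k}f$. Then
\[
\|M-f\|^2\le\|f\|^2-\|P_{t_m}f\|^2.
\]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ both sides vanish. For $m\ge1$, put
\[
s=t_1,\qquad g=P_sf,\qquad N=\max_{1\le k\le m}P_{2(t_k-s)}g.
\]
For $k\ge1$ we have $P_{2t_k}f=P_sP_{2(t_k-s)}g\le P_sN$. Hence $f\le M\le\max(f,P_sN)$, and so $|M-f|\le|P_sN-f|$. Since $P_s$ is a symmetric contraction,
\[
\|M-f\|^2\le\|P_sN-f\|^2\le\|N\|^2-2\langle N,g\rangle+\|f\|^2=\|N-g\|^2+\|f\|^2-\|g\|^2.
\]
The induction hypothesis, applied to $g$ and the times $t_1-s,\dots,t_m-s$, gives $\|N-g\|^2\le\|g\|^2-\|P_{t_m}f\|^2$. The claim follows.
\end{proof}

\begin{proposition}[Existence of the Limit]\label{limit}
For every $f\in\Ltwo(\mu)$, the conclusion of Definition \ref{erg} holds with $\mu(f)$ replaced by some $h\in\Ltwo(\mu)$ that is \emph{invariant}, meaning that $P_th=h$ for all $t\ge0$. Moreover, $\mu(h)=\mu(f)$. In particular, $\mathbf P$ is ergodic if every invariant $h\in\Ltwo(\mu)$ is constant.
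\end{proposition}

\begin{proof}
As $t\to\infty$, $\|P_tf\|^2$ decreases to some $\ell\ge0$. With $q$ ranging over the rationals, put
\[
R_n=\sup_{q\ge n}P_qf-\inf_{q\ge n}P_qf=\Bigl(\sup_{q\ge n}P_qf-P_nf\Bigr)+\Bigl(P_nf-\inf_{q\ge n}P_qf\Bigr).
\]
By Lemma \ref{max}, applied to $P_nf$ and to $-P_nf$, and by monotone convergence,
\[
\|R_n\|\le2\bigl(\|P_nf\|^2-\ell\bigr)^{1/2}\longrightarrow0.
\]
The sequence $(R_n)$ decreases, so it also tends to $0$ a.e. The bound $|P_tf-P_sf|\le R_n$ holds a.e.\ for rational $s,t\ge n$, and by strong continuity it extends to real $s,t\ge n$. Thus $(P_sf)$ is Cauchy in $\Ltwo(\mu)$ as $s\to\infty$, and its limit $h$ satisfies $|P_tf-h|\le R_n$ a.e.\ for $t\ge n$. Finally, $P_th=\lim_sP_{t+s}f=h$ and $\mu(h)=\lim_s\mu(P_sf)=\mu(f)$.
\end{proof}

\begin{remark}[Sharpness]\label{sharp}
Applied to $|f|$, Lemma \ref{max} gives Stein's maximal inequality $\|\sup_{q\ge0}|P_qf|\|\le2\|f\|$. The constant $2$ is optimal, for instance for the Ornstein-Uhlenbeck semigroup \citep[Corollary 4.1]{chmnw}. Hence the right-hand side of \eqref{key} cannot be multiplied by a constant smaller than $1$.
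\end{remark}

It remains to show that invariant functions are constant. In both settings, this will come from the next identity.

\begin{lemma}[Invariant Functions Preserve Symmetry]\label{commute}
Let $h\in\Ltwo(\mu)$ be invariant. Then, for all bounded $\varphi,\psi\in\mathcal D(L)$,
\begin{equation}\label{sym}
\langle h\varphi,L\psi\rangle=\langle h\psi,L\varphi\rangle\qquad\text{and}\qquad\langle h,L\varphi\rangle=0.
\end{equation}
\end{lemma}

\begin{proof}
Both marginals of $\pi_t=\mu(\mathrm dx)\,p_t(x,\mathrm dy)$ equal $\mu$, so
\[
\int(h(x)-h(y))^2\dd\pi_t=2\|h\|^2-2\langle h,P_th\rangle=0.
\]
Thus $h(x)=h(y)$ for $\pi_t$-a.e.\ $(x,y)$, and therefore
\[
\langle h\varphi,P_t\psi\rangle=\int\varphi(x)h(y)\psi(y)\dd\pi_t=\langle\varphi,P_t(h\psi)\rangle=\langle h\psi,P_t\varphi\rangle.
\]
Differentiating the two ends at $t=0$ gives the first identity. The second is the case $\psi=1$.
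\end{proof}

\section{Ergodicity in the Riemannian Manifold Case}\label{riemann}

In this section, $E$ is $\mathbb R^d$ or a connected smooth $d$-dimensional manifold, and $\mathcal A_0=\mathcal C_c^\infty(E)$. A generator $L$ is an \emph{elliptic diffusion operator with carr\'e du champ algebra} $\mathcal A_0$ if $\mathcal A_0\subset\mathcal D(L)$ and, in local coordinates,
\[
L\varphi=\sum_{i,j}g^{ij}\partial_i\partial_j\varphi+\sum_jb^j\partial_j\varphi,\qquad\varphi\in\mathcal A_0,
\]
where the coefficients are smooth and the symmetric matrix $(g^{ij})$ is positive definite at every point. Its carr\'e du champ is
\begin{equation}\label{cdc}
\Gamma(\varphi,\psi)=\tfrac12\bigl[L(\varphi\psi)-\varphi L\psi-\psi L\varphi\bigr]=\sum_{i,j}g^{ij}\partial_i\varphi\,\partial_j\psi.
\end{equation}
The following is \citet[Theorem 10]{cc}, with the curvature and completeness hypotheses removed.

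\begin{theorem}[Ergodicity of $\underline{\mathbf P}$ and $\overline{\mathbf P}$, Manifold Case]\label{main1}
Fix $\tilde f\in B(E)$, and let $\mathbf Q$ be a compact imprecise Markov semigroup on $E$. Suppose that $\underline L$ and $\overline L$ are elliptic diffusion operators with carr\'e du champ algebra $\mathcal A_0$, symmetric for $\underline\mu$ and $\overline\mu$, respectively. Then $\underline{\mathbf P}$ and $\overline{\mathbf P}$ are ergodic. In particular,
\begin{align*}
\forall f\in\Ltwo(\underline\mu),\qquad&\lim_{t\to\infty}\underline P_tf=\int_Ef\dd\underline\mu\quad\text{in }\Ltwo(\underline\mu)\text{ and }\underline\mu\text{-a.e.},\\
\forall f\in\Ltwo(\overline\mu),\qquad&\lim_{t\to\infty}\overline P_tf=\int_Ef\dd\overline\mu\quad\text{in }\Ltwo(\overline\mu)\text{ and }\overline\mu\text{-a.e.},
\end{align*}
and the two limits coincide if $\underline\mu=\overline\mu$.
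\end{theorem}

\begin{proof}
Let $\mathbf P$ be either semigroup, and let $h\in\Ltwo(\mu)$ be invariant. By Proposition \ref{limit}, we only need to show that $h$ is constant. Subtracting $\mu(h)$, we may assume that the finite signed measure $\nu=h\mu$ has total mass zero, and we show that $\nu=0$.

Integrating \eqref{cdc} against $\nu$ and using \eqref{sym}, we get
\[
\int_E\Gamma(\varphi,\psi)\dd\nu=-\int_E\varphi L\psi\dd\nu,\qquad\varphi,\psi\in\mathcal A_0.
\]
Let $U$ be a coordinate ball. Take $\varphi$ supported in $U$, and take $\psi$ equal to the coordinate $x_j$ near the support of $\varphi$. The identity then says that $\sum_i\partial_i(g^{ij}\nu)=b^j\nu$ as distributions on $U$. Expanding the derivative and inverting $(g^{ij})$, we find smooth functions $V_i$ such that
\begin{equation}\label{ode}
\partial_i\nu=V_i\,\nu\quad\text{on }U,\qquad i=1,\dots,d.
\end{equation}
Like every finite measure, $\nu$ lies in the Sobolev space $H^{-d}_{\mathrm{loc}}(U)$. By \eqref{ode}, $\nu\in H^s_{\mathrm{loc}}(U)$ implies $\nu\in H^{s+1}_{\mathrm{loc}}(U)$. So $\nu$ lies in all these spaces, and has a smooth Lebesgue density $w$ on $U$.

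Along any segment in $U$, \eqref{ode} is a homogeneous linear first order ODE for $w$. Hence $w$ is positive throughout $U$, negative throughout $U$, or zero throughout $U$. Since $E$ is connected, the same alternative holds on all coordinate balls. Since $\nu(E)=0$, it is the third.
\end{proof}

\section{Ergodicity in the General Case}\label{general}

We now let $E$ be a measurable space, and consider the symmetric Markov semigroup of a diffusion Markov triple $(E,\mu,\Gamma)$ with algebra $\mathcal A_0$ and extended algebra $\mathcal A$ \citep[Chapter 3]{bgl}. Of the axioms that define these objects, we use only the following. Identities between functions are understood $\mu$-a.e., and $\Gamma(u)$ stands for $\Gamma(u,u)$.
\begin{itemize}
\item[(D1)] $\mathcal A_0\subset\mathcal A$ are algebras of measurable functions, and $u\varphi\in\mathcal A_0$ whenever $u\in\mathcal A$ and $\varphi\in\mathcal A_0$. The elements of $\mathcal A_0$ are bounded, belong to $\mathcal D(L)$, and are dense in $\Ltwo(\mu)$.
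\item[(D2)] $\Gamma$ is symmetric and bilinear on $\mathcal A$, with $\Gamma(u)\ge0$ and $\Gamma(uv,w)=u\Gamma(v,w)+v\Gamma(u,w)$.
\item[(D3)] $\int_E\Gamma(\varphi,\psi)\dd\mu=-\langle\varphi,L\psi\rangle$ for all $\varphi,\psi\in\mathcal A_0$.
\end{itemize}
The triple is \emph{connected} if every $u\in\mathcal A$ with $\Gamma(u)=0$ is constant. It is \emph{weakly hypo-elliptic} if $\mathcal A$ contains every $u\in\Ltwo(\mu)$ that satisfies, for some $\lambda\in\mathbb R$, the equation $\langle u,L\varphi\rangle=\lambda\langle u,\varphi\rangle$ for all $\varphi\in\mathcal A_0$.

The next result is \citet[Theorem 12]{cc}, with the curvature hypothesis removed.

\begin{theorem}[Ergodicity of $\underline{\mathbf P}$ and $\overline{\mathbf P}$, General Case]\label{main2}
Fix $\tilde f\in B(E)$, and let $\mathbf Q$ be a compact imprecise Markov semigroup on $E$. Suppose that $\underline{\mathbf P}$ and $\overline{\mathbf P}$ are the semigroups of connected, weakly hypo-elliptic diffusion Markov triples $(E,\underline\mu,\underline\Gamma)$ and $(E,\overline\mu,\overline\Gamma)$. Then all the conclusions of Theorem \ref{main1} hold.
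\end{theorem}

\begin{proof}
Let $\mathbf P$ be either semigroup, and let $h\in\Ltwo(\mu)$ be invariant. By the second identity in \eqref{sym} and weak hypo-ellipticity, $h\in\mathcal A$. Take $\varphi\in\mathcal A_0$ and put $\psi=h\varphi$. By (D1), both $\psi$ and $h\psi$ lie in $\mathcal A_0$. By (D2),
\[
\varphi^2\Gamma(h)=\Gamma(h\varphi,h\varphi)-\Gamma(h^2\varphi,\varphi)=\Gamma(h\varphi,\psi)-\Gamma(h\psi,\varphi).
\]
Integrating, and using (D3) and \eqref{sym}, we obtain
\[
\int_E\varphi^2\Gamma(h)\dd\mu=-\langle h\varphi,L\psi\rangle+\langle h\psi,L\varphi\rangle=0.
\]
So every $\varphi\in\mathcal A_0$ vanishes a.e.\ on $\{\Gamma(h)>0\}$. As $\mathcal A_0$ is dense in $\Ltwo(\mu)$, this set is null. The triple is connected, so $h$ is constant, and Proposition \ref{limit} applies.
\end{proof}

The two theorems control every member of $\mathbf Q$ at the observable $\tilde f$. We write $a_+=\max(a,0)$.

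\begin{corollary}[Long-Term Bounds for $\mathbf Q$]\label{cor}
Under the assumptions of Theorem \ref{main1} or of Theorem \ref{main2}, every $\mathbf P\in\mathbf Q$ satisfies, as $t\to\infty$,
\begin{align*}
\bigl(\underline\mu(\tilde f)-P_t\tilde f\bigr)_+&\to0\quad\text{in }\Ltwo(\underline\mu)\text{ and }\underline\mu\text{-a.e.},\\
\bigl(P_t\tilde f-\overline\mu(\tilde f)\bigr)_+&\to0\quad\text{in }\Ltwo(\overline\mu)\text{ and }\overline\mu\text{-a.e.}
\end{align*}
If $\underline\mu=\overline\mu=\mu$, then $P_t\tilde f\to\mu(\tilde f)$ in $\Ltwo(\mu)$ and $\mu$-a.e.
\end{corollary}

\begin{proof}
Apply the relevant theorem to the two ends of $\underline P_t\tilde f\le P_t\tilde f\le\overline P_t\tilde f$.
\end{proof}

\citet[Corollaries 10.1 and 12.1]{cc} write the first two assertions as bounds on $\lim_tP_t\tilde f$. These should be read as bounds on the lower and upper limits, as above, because the limit need not exist.

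\begin{example}[An Intermediate Semigroup That Oscillates]
Let $E=\mathbb R\times\mathbb S^1$ and $\tilde f(x,\theta)=\tanh x$. Let $\mathbf Q$ consist of the semigroups $\mathbf P^-$, $\mathbf P^+$, and $\mathbf P$ generated by
\[
L^\pm=\partial_x^2+(\pm1-x)\partial_x+\partial_\theta^2,\qquad L=\partial_x^2+(\cos\theta-x)\partial_x+\partial_\theta.
\]
The operators $L^\pm$ are elliptic, satisfy $CD(0,\infty)$, and are symmetric for the product of $\mathcal N(\pm1,1)$ and the uniform law. Put $c(\theta)=(\cos\theta+\sin\theta)/2$. An invariant law for $\mathbf P$ is obtained by drawing $\theta$ uniformly and then $x$ from $\mathcal N(c(\theta),1)$.

Started at $(x,\theta)$, the first coordinate at time $t$ is Gaussian with variance $1-e^{-2t}$ and mean $e^{-t}x+\int_0^te^{s-t}a_s\dd s$. Here $a_s=\pm1$ for $\mathbf P^\pm$, and $a_s=\cos(\theta+s)$ for $\mathbf P$. Hence $\mathbf P^-\preceq\mathbf P\preceq\mathbf P^+$, and $\mathbf Q$ is compact. Under $\mathbf P$ the mean is $c(\theta+t)+o(1)$, so $P_t\tilde f$ converges at no point.
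\end{example}

\section{Conclusion}\label{concl}

We proved the ergodic theorem for compact imprecise Markov semigroups in two steps. Positivity, symmetry, and contractivity make $P_tf$ converge, in $\Ltwo$ and almost everywhere, through Lemma \ref{max}. Connectedness, together with ellipticity or its abstract substitute, makes the limit constant. Curvature enters neither step. It remains useful for a question that our argument does not address, namely the rate of convergence.

\appendix

\section{Representatives of $P_tf$}\label{app}

We show here that the almost everywhere limit in \eqref{goal} holds for the two customary choices of representatives. Let $\mathbf P$ be symmetric and ergodic.

\emph{Continuous representatives.} If $f\in\mathcal D(L)$, then $P_tf=f+\int_0^tP_sLf\dd s$ in $\Ltwo(\mu)$. Choose a jointly measurable version of the $\Ltwo$-continuous map $s\mapsto P_sLf$. By Fubini's theorem, the formula defines representatives of $P_tf$ that are continuous in $t$ for a.e.\ $x$. Since $\mathcal D(L)$ is dense, a general $f\in\Ltwo(\mu)$ can be written as $\sum_kf_k$, with $f_k\in\mathcal D(L)$ and $\sum_k\|f_k\|<\infty$. By the maximal inequality in Remark \ref{sharp}, $\sum_kP_tf_k(x)$ converges uniformly in $t$ for a.e.\ $x$. This gives continuous representatives of $P_tf$. By \eqref{dom} at rational times, they converge a.e.\ to $\mu(f)$.

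\emph{Kernel representatives.} Let $E$ be a metric space with its Borel $\sigma$-algebra, and let $P_tf(x)$ denote the integral $\int_Ef(y)\,p_t(x,\mathrm dy)$. Assume that $t\mapsto P_tg(x)$ is right-continuous for every $x$ and every bounded continuous $g$. This holds if the process has right-continuous paths.

Let $v\in\Ltwo(\mu)$ be lower semicontinuous and bounded below. It is an increasing limit of bounded continuous functions, so $P_tv(x)\le\liminf_{q\downarrow t}P_qv(x)$, with $q$ rational. By \eqref{dom} at rational times,
\begin{equation}\label{lsc}
\limsup_{t\to\infty}P_tv\le\mu(v)\quad\mu\text{-a.e.}
\end{equation}
The Vitali-Carath\'eodory theorem says that an integrable Borel function has lower semicontinuous majorants, bounded below, whose integrals are arbitrarily close to its own. Given a Borel $f\in\Ltwo(\mu)$ and $\varepsilon>0$, choose such majorants $v_1\ge f$ and $v_2\ge f^2$, with $\mu(v_1)\le\mu(f)+\varepsilon$ and $\mu(v_2)<\infty$. Taking $v=\sqrt{v_2}$ in \eqref{lsc} shows that, for a.e.\ $x$, the integral $P_tf(x)$ is defined for all large $t$. Taking $v=\min(v_1,\sqrt{v_2})$ gives $\limsup_tP_tf\le\mu(f)+\varepsilon$ a.e. Letting $\varepsilon\downarrow0$ along a sequence, and repeating the argument for $-f$, we conclude that $P_tf(x)\to\mu(f)$ for $\mu$-a.e.\ $x$.

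\end{document}
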